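# A Self-Checking Standard Error for Bagged Estimators in Normal Models

Claude

*Autonomous unpublished manuscript*

Bagging turns an estimator based on model selection into a smooth function of the data. We ask when its accuracy can then be assessed. The setting is ideal parametric bagging in a normal model with known variance, with an arbitrary selection rule and any number of parameters. Efron's delta-method variance is one point on a curve that can be simulated from the data. Extrapolating the curve gives a new standard error, and the residual of the fit gives a check on it. Assuming only a finite fourth moment, one sample provides a high-probability bound, with absolute constants, on the Wasserstein distance between the centered sampling distribution and the fitted normal law.

The check is also necessary in the following sense. Let the mean vector have a normal prior of fixed positive variance, and let the expected bootstrap variance stay bounded. Then the residual vanishes if and only if the bagged estimator is asymptotically normal, and if and only if some method estimates its centered distribution consistently. Under the same conditions in fixed dimension, even the standard error alone is estimable only for asymptotically linear estimators. This rests on a Liouville-type theorem: a statistic with constant variance in the normal location model is affine.

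KEY WORDS: Bagging; Bootstrap smoothing; Extrapolation; Impossibility theorem; Model selection; Wiener chaos.

## 1. INTRODUCTION

Efron (2014) proposed smoothing a selection-based estimator by bagging (Breiman 1996), and gave a formula for the standard deviation of the result. In the discussion, Wang, Sherwood, and Li (2014) asked whether the formula is consistent, and what happens when the number of covariates grows. A more basic question lies behind theirs. *When can the accuracy of a bagged estimator be assessed by any method at all, and can the statistician tell from the data?*

We answer this for the model

$$y\sim\mathcal N_p(\mu,\boldsymbol I).\tag{1.1}$$

Normal linear regression with known error variance has this form after the full-model least squares coefficients are standardized. An estimator is any measurable real function $t(y)$, with all selection and tuning steps included. A bootstrap sample is $y^*=y+Z$, where $Z$ is standard normal, and $t^*=t(y^*)$. With $E_*$ denoting expectation given $y$, the bagged estimator, Efron's standard error, and the usual bootstrap standard error are

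$$s(y)=E_*t^*,\qquad \widetilde{\rm sd}=|\nabla s(y)|,\qquad \widehat{\rm sd}=({\rm var}_*\,t^*)^{1/2}.\tag{1.2}$$

We wish to estimate the law $L_\mu$ of $s(y)-E_\mu s$, and its standard deviation ${\rm sd}_\mu$. Like Efron, we set aside the bias that selection introduces.

Two examples show what can go wrong. In the *Count example*, $C_p$ searches all subsets of an orthogonal design, and $t$ is the scaled size of the chosen model,

$$t(y)=p^{-1/2}\,\#\{j:y_j^2>2\}.\tag{1.3}$$

At $\mu=0$ the true variance of $s$ is $0.032$, while $\widetilde{\rm sd}^2$ converges to $0.069$ as $p$ grows. In the *Polynomial example*, $p$ is small, $C_p$ chooses the degree of a polynomial, and $t$ is a fitted value. There $\widetilde{\rm sd}$ varies considerably from sample to sample (Efron 2014, fig. 5). We will see that the first failure can be repaired, that the second cannot, and that one bootstrap statistic tells the two kinds apart.

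Section 2 defines a new variance estimate $\hat V$ and an accompanying residual $\hat D$. Section 3 proves that a small residual certifies $\mathcal N(0,\hat V)$ as an approximation to $L_\mu$. This holds for every $p$ and $\mu$, and for every $t$ with a finite fourth moment. Section 4 proves the converse, with $\mu$ drawn from a normal prior and with bounded expected bootstrap variance: *if any estimator of $L_\mu$ is consistent, then $\mathcal N(0,\hat V)$ is consistent.* Section 5 treats the standard error alone when $p$ is fixed. Deferred proofs and limitations appear in Section 6.

Leeb and Pötscher (2008) showed that the distribution of a post-selection estimator cannot be estimated uniformly consistently, for a class of selection rules with a fixed number of regressors. Pötscher (2006) did the same for a model-averaging estimator. Hjort (2014) derived the local limit law of bagged selection estimators, and Kabaila and Wijethunga (2019) found limits on the intervals centered at them when there are two nested models.

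Closest in spirit is Beran (1997), who characterized bootstrap success in fixed-dimensional models by local asymptotic equivariance, and proposed graphical diagnostics. Mammen (1992) linked bootstrap consistency with normality for linear statistics. Here the dimension is unrestricted, the diagnostic comes with a finite-sample bound, and the procedure can succeed where the plug-in principle fails.

For subsampled ensembles, Wager and Athey (2018) proved consistency of Efron's formula by way of asymptotic linearity. Xu, Zhu, and Shao (2022) proved consistency of an unbiased variance estimate for subsamples of size $o(\sqrt n)$. Sections 2–4 require no linearity.

Several tools are borrowed. Adding noise and extrapolating backward is the idea of SIMEX (Cook and Stefanski 1994). Normal approximation through the stability of a gradient is familiar from Chatterjee (2009), and our coupling is that of Eldan, Mikulincer, and Zhai (2020). Their bounds involve the unknown distribution, whereas the bound of Theorem 1(ii) is observable.

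## 2. THE BOOTSTRAP PATH

Let $\gamma_p$ be standard normal measure and $T_\rho h(x)=Eh(\rho x+\sqrt{1-\rho^2}Z)$. The operator $T_\rho$ multiplies the $k$th Wiener chaos by $\rho^k$. We use three standard facts about square-integrable $h$ (Janson 1997).

The first is the Hermite expansion, which also underlies the variance inequalities of Houdré and Kagan (1995). With $\bar h(x)=Eh(x+\sigma Z)$,

$$Eh(x+\sigma Z)^2=\sum_{k\ge0}\frac{\sigma^{2k}}{k!}\,|\nabla^k\bar h(x)|^2 .\tag{2.1}$$

In particular $\sigma^2|\nabla\bar h(x)|^2\le{\rm var}\,h(x+\sigma Z)$. Second, if $x,x'$ are jointly standard normal with cross-covariance $\rho\boldsymbol I$, then every function $g$ satisfies

$$E|h(x')-g(x)|^2\ge(1-\rho^2)\,{\rm var}\,h(x').\tag{2.2}$$

The third is hypercontractivity, $\|T_\rho h\|_{1+\rho^{-2}}\le\|h\|_2$. We also need its reverse form (Borell 1982): for $h\ge0$ and $0<a<1$,

$$E(T_\rho h)^{-a}\le\|h\|_a^{-a}\qquad\text{if }\rho^2\le\frac{1-a}{1+a}.\tag{2.3}$$

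Fix $\mu$ and assume $Et^{*2}<\infty$. Let $B_v$ be standard Brownian motion in $\mathbb R^p$, and put $y_v=\mu+B_v$ for $0\le v\le2$. We may take $y_1=y$ and $y_2=y^*$. The stretch $v\ge1$ is a bootstrap draw with its noise added gradually, so it can be simulated. The stretch $v<1$ is hidden from us. Define

$$s_v(x)=Et(x+\sqrt{2-v}\,Z),\qquad q_v=|\nabla s_v(y_v)|^2 .\tag{2.4}$$

Since $\nabla s_v(y_v)={\rm cov}(y^*,t^*\mid y_v)/(2-v)$, the quantity $q_v$ is Efron's covariance formula applied to partly perturbed data. In particular $q_1=\widetilde{\rm sd}^2$.

The martingale $s_v(y_v)=E(t^*\mid y_v)$ has differential $\nabla s_v(y_v)\cdot dB_v$. Writing $\bar q(v)=Eq_v$, we get

$$s(y)-Es=\int_0^1\nabla s_v(y_v)\cdot dB_v,\qquad {\rm sd}_\mu^2=\int_0^1\bar q,\qquad R^2\equiv{\rm var}\,t^*=\int_0^2\bar q .\tag{2.5}$$

So the variance we want is an area under the hidden part of the curve. Efron's formula treats that part as flat. The next lemma shows that it can be recovered from the visible part.

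**Lemma 1.** For $0\le u\le1$ and $u\le v<2$,

$$H_u(v)\equiv E(q_v\mid y_u)=\sum_{k\ge0}\frac{(v-u)^k}{k!}\,|\nabla^{k+1}s_u(y_u)|^2 .\tag{2.6}$$

This is a power series with nonnegative coefficients and constant term $q_u$, and $H_0=\bar q$.

*Proof.* Apply (2.1) to each partial derivative of $s_v$, with $x=y_u$ and $\sigma^2=v-u$, and sum. □

Let $\mathcal P$ be the set of polynomials in $v$ with nonnegative coefficients, and let $\mathcal J=[3/2,\,7/4]$. For $\pi\in\mathcal P$ define

$$D(\pi)=\int_{\mathcal J}E_*|q_v-\pi(v)|\,dv,\qquad V(\pi)=\int_0^1\pi(v)\,dv .\tag{2.7}$$

The proposal is to fit $\pi$ to the simulated values $q_v$ by least absolute deviations. We report

$$\hat D=\inf_{\pi\in\mathcal P}D(\pi)\qquad\text{and}\qquad\hat V=V(\hat\pi),\tag{2.8}$$

where $\hat\pi$ nearly attains the infimum. For the $n$th problem in a sequence, take the first member with $D(\pi)\le\hat D+1/n$ in a fixed list of the rational members of $\mathcal P$. No degree needs to be chosen, because nonnegativity regularizes the fit.

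In the Count example at $\mu=0$, differentiating a bivariate normal probability with respect to its correlation $v/2$ gives

$$\bar q(v)=\frac{e^{-2/(2+v)}-e^{-2/(2-v)}}{\pi\sqrt{4-v^2}}\qquad(\text{here }\pi=3.14\ldots).\tag{2.9}$$

The two numbers quoted in Section 1 are $\int_0^1\bar q=0.032$ and $\bar q(1)=0.069$.

## 3. ACCURACY OF THE EXTRAPOLATED ESTIMATE

Let $W$ denote the quadratic Wasserstein distance. For centered laws it bounds the difference of standard deviations, so a bound on $W$ covers both scale and shape. Let $\hat R=(E_*|t^*-s|^{12})^{1/12}$, an observable measure of bootstrap spread.

**Theorem 1.** There are absolute constants $C<\infty$ and $0<\kappa<1$ such that the following hold for every $p$, $\mu$, and $t$.

(i) Suppose $Et^{*2}<\infty$. Let $\hat\pi\in\mathcal P$ be any data-based choice, and put $\delta=ED(\hat\pi)$. Then

$$E\,W^2\{L_\mu,\mathcal N(0,V(\hat\pi))\}\le C\,\delta^{\kappa}(R^2+\delta)^{1-\kappa}.\tag{3.1}$$

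(ii) Suppose $Et^{*4}<\infty$, and let $0<\eta<1$. With probability at least $1-\eta$, simultaneously for all $\pi\in\mathcal P$,

$$W^2\{L_\mu,\mathcal N(0,V(\pi))\}\le C\eta^{-2}\,D(\pi)^{\kappa}\,\{\hat R^2+D(\pi)\}^{1-\kappa}.\tag{3.2}$$

The right side of (3.2) is computed from one data set. It does not involve the dimension, the number of candidate models, or the size of the assumed fourth moment. Thus (3.2) is a normal approximation bound whose hypothesis is checked by the data.

In the Count example, $q_v$ is an average of $p$ independent terms, bounded by an absolute constant for $v\in\mathcal J$. Since $\bar q$ is a limit of members of $\mathcal P$, we have $E\hat D\le Cp^{-1/2}$. Also $R^2\le1/4$. By (3.1), $\mathcal N(0,\hat V)$ is consistent as $p\to\infty$, uniformly over all $\mu$.

The proof needs a stability bound for extrapolation, verified in Remark A. In this section $\|\cdot\|$ without a subscript is the norm of $L^1(\mathcal J)$, and $C$ is an absolute constant that may change from line to line.

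**Lemma 2.** There is an absolute $\beta\in(0,1)$ with the following property. Let $0\le u\le1$, and let $f,g$ be power series in $v-u$ with nonnegative coefficients, convergent on $[u,2)$. Then

$$|f(u)-g(u)|\le C\,\|f-g\|^{\beta}(\|f\|+\|g\|)^{1-\beta}.$$

*Proof of Theorem 1.* Introduce the population quantities

$$D_\mu(\pi)=\int_{\mathcal J}E|q_v-\pi(v)|\,dv,\qquad d_v=E|q_v-\bar q(v)|,\qquad \Delta=\int_{\mathcal J}d_v\,dv .$$

*Step 1: a population bound.* Fix $\pi\in\mathcal P$. By (2.5) and Lévy's characterization, $s-Es=\int_0^1\sqrt{q_v}\,db_v$ for a scalar Brownian motion $b$. The variable $\int_0^1\sqrt{\pi(v)}\,db_v$ has law $\mathcal N(0,V(\pi))$. Since $(\sqrt q-\sqrt\pi)^2\le|q-\pi|$, this coupling gives

$$W^2\{L_\mu,\mathcal N(0,V(\pi))\}\le\int_0^1E|q_u-\pi(u)|\,du .$$

For each $u$, both $H_u$ and $\pi$ have nonnegative coefficients in $v-u$. Moreover

$$E\|H_u-\pi\|\le D_\mu(\pi),\qquad E\|H_u\|\le R^2,\qquad \|\pi\|\le R^2+D_\mu(\pi).$$

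Apply Lemma 2 to each realization of $H_u$, and then use Hölder's inequality. This bounds $E|q_u-\pi(u)|$ for every $u$, and yields

$$W^2\{L_\mu,\mathcal N(0,V(\pi))\}\le C\,D_\mu(\pi)^\beta\{R^2+D_\mu(\pi)\}^{1-\beta}.\tag{3.3}$$

This is a deterministic inequality for every $\pi$, so a data-based $\pi$ may be inserted. Because $H_1(v)=E_*q_v$, the triangle inequality and Jensen's inequality give

$$D_\mu(\pi)\le\Delta+\|\bar q-H_1\|+D(\pi),\qquad E\|\bar q-H_1\|\le\Delta .\tag{3.4}$$

It remains to bound $\Delta$.

*Step 2: part (i).* If $X'$ is an independent copy of $X$, then $E|X-X'|=2\int{\rm var}\,\mathbf 1\{X>a\}\,da$. For $v\in\mathcal J$, the squared correlation between $y$ and $y_v$ is $1/v\le2/3$. Apply (2.2) to each indicator $\mathbf 1\{q_v>a\}$ and integrate over $a$. If $q_v'$ is a copy of $q_v$ that is conditionally independent given $y$, then

$$d_v\le3E|q_v-q_v'|\le6E|q_v-\hat\pi(v)|.$$

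Hence $\Delta\le6\delta$, and $ED_\mu(\hat\pi)\le13\delta$ by (3.4). Now (3.3) and Hölder's inequality prove (3.1) with exponent $\beta$, and therefore with any smaller exponent.

*Step 3: the scale in part (ii).* Choose $\theta$ so that $E(t^*-\theta)_+^4=E(t^*-\theta)_-^4$, and put $R_4=\|t^*-\theta\|_4\ge R$. Whichever side of $\theta$ the value $s$ falls on,

$$\hat R^{12}\ge\min_\pm E_*(t^*-\theta)_\pm^{12}.$$

Use (2.3) with $a=1/3$ and $\rho^2=1/2$, followed by Markov's inequality. Outside an event of probability $2\eta$, both terms in the minimum are at least $\eta^3(R_4^4/2)^3$. Thus

$$R_4\le(2/\eta)^{1/4}\hat R .\tag{3.5}$$

*Step 4: the residual in part (ii).* For $v\in\mathcal J$, (2.1) gives $q_v\le4E\{(t^*-\theta)^2\mid y_v\}$, so $\|q_v\|_2\le4R_4^2$. Put $f_v^\pm=(q_v-\bar q(v))_\pm$. Each has mean $d_v/2$. The interpolation inequality $\|f\|_1\le\|f\|_{1/5}^{1/9}\|f\|_2^{8/9}$ gives

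$$\|f_v^\pm\|_{1/5}\ge n_v\equiv(d_v/2)^9(4R_4^2)^{-8}.$$

(If $R_4=0$ then $\Delta=0$, and this step is unnecessary.) Let $h_v=\min_\pm E_*f_v^\pm$. Whichever side of $\bar q(v)$ the value $\pi(v)$ falls on, $h_v\le E_*|q_v-\pi(v)|$. Hence $\int_{\mathcal J}h_v\,dv\le D(\pi)$ for all $\pi$.

By (2.3) with $a=1/5$, we have $E(n_v/h_v)^{1/5}\le2$, reading the ratio as $0$ when $n_v=0$. So outside an event of probability $\eta$, the integral of $(n_v/h_v)^{1/5}$ over $\mathcal J$ is at most $C/\eta$. Hölder's inequality then gives

$$\int_{\mathcal J}n_v^{1/6}\,dv\le(C/\eta)^{5/6}D(\pi)^{1/6}.$$

Since $n_v^{1/6}$ is proportional to $d_v^{3/2}$, Jensen's inequality yields

$$\Delta\le C\eta^{-5/9}R_4^{16/9}D(\pi)^{1/9}.\tag{3.6}$$

Finally, $\|\bar q-H_1\|\le\Delta/\eta$ outside an event of probability $\eta$. Put $S=\hat R^2+D(\pi)$. Outside an event of probability $4\eta$ that does not depend on $\pi$, (3.4)–(3.6) give

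$$D_\mu(\pi)\le C\eta^{-2}S\,\{D(\pi)/S\}^{1/9},\qquad R^2+D_\mu(\pi)\le C\eta^{-2}S .$$

Substitute these into (3.3) and replace $\eta$ by $\eta/4$. This proves (3.2) with $\kappa=\beta/9$. □

## 4. WHEN CAN THE SAMPLING DISTRIBUTION BE ESTIMATED?

A check that rejected everything would also be safe. This section shows that $\hat D$ rejects only problems that no method can solve.

Consider a sequence of problems indexed by $n$, with arbitrary dimensions $p_n$, estimators $t_n$, and centers $\mu_n^0$. Fix $\tau>0$, as small as we like, and let

$$\mu\sim\mathcal N(\mu_n^0,\tau^2\boldsymbol I).\tag{4.1}$$

Probabilities and expectations now include the randomness of $\mu$, unless subscripted. We assume that the estimators are scaled so that

$$Et_n^{*2}<\infty\ \text{ for each }n,\qquad\sup_nE\,\widehat{\rm sd}_n^{\,2}<\infty .\tag{4.2}$$

Let $d$ be the bounded Lipschitz distance between laws.

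**Theorem 2.** Under (4.1) and (4.2) the following are equivalent, all limits being in probability.

(a) Some estimators $\hat L_n(y)$ satisfy $d(\hat L_n,L_\mu)\to0$.

(b) The bagged estimator is asymptotically normal: $d\{L_\mu,\mathcal N(0,{\rm sd}_\mu^2)\}\to0$.

(c) $\hat D_n\to0$.

(d) $W\{L_\mu,\mathcal N(0,\hat V_n)\}\to0$.

Statement (a) allows methods tailored to the selection rule and to the prior. The theorem says that they succeed only where the single recipe (2.8) succeeds. It also says that every central limit theorem of the form (b) comes with a consistent standard error, whether or not $s$ is close to linear. If in addition ${\rm sd}_\mu$ is bounded away from zero in probability, then

$$s(y)\pm1.96\,\hat V^{1/2}\tag{4.3}$$

covers $E_\mu s$ with probability tending to $0.95$.

Consistency uniformly in $\mu$ implies (a), so the failure of (c) is a minimax impossibility result. Changing the target does not help. A $W$-consistent estimate of the law of $s-\theta(\mu)$, for any function $\theta$, would give (a) after recentering.

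The proof replaces the sequence of problems by one limiting normal model. Its coordinates may be nonlinear statistics such as $(|x|^2-p)/\sqrt{2p}$.

Fix a free ultrafilter $\mathcal U$ on the positive integers. Let $\mathcal H$ be the Hilbert space of bounded sequences $X_n\in L^2(\gamma_{p_n})$, with norm $\lim_{\mathcal U}\|X_n\|_2$ and with null sequences identified with zero. Let $\mathcal H_k$ consist of the sequences in the $k$th chaos. These have the form $X_n=I_k(a_n)$, a multiple Wiener integral of a symmetric tensor. Let $\mathcal S$ be the closed span of all the $\mathcal H_k$. Then $T_\rho\mathcal H\subset\mathcal S$ for $\rho<1$.

Call $I_k(a_n)$, $k\ge1$, *primitive* if for each $0<r<k$ the operator norm of $a_n$, viewed as a $p_n^r\times p_n^{k-r}$ matrix, tends to zero along $\mathcal U$. The primitive elements form a closed subspace $\mathcal R_k$ of $\mathcal H_k$.

**Lemma 3.** Let $\{G_j:j\in\Lambda\}$ be the union of orthonormal bases of the spaces $\mathcal R_k$, and let $k_j$ be the degree of $G_j$. The map $Q\mapsto Q(G)$ on polynomials extends to a linear isometry $\iota$ of $L^2(\gamma^\Lambda)$ onto $\mathcal S$. It commutes with composition by Lipschitz functions of finitely many arguments. Moreover $T_\rho\iota=\iota\mathbb T_\rho$, where $\mathbb T_\rho$ acts as $T_{\rho^{k_j}}$ on coordinate $j$.

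Lemma 3 is in substance the known decomposition of Gaussian polynomials (De and Servedio 2014; Herry, Malicet, and Poly 2024; Assaad 2026). Jones (2026) gives an ultrafilter formulation. Remark B includes a proof because we need the statement about $T_\rho$. The next lemma, proved in Remark C, adapts the classical argument for entire characteristic functions without zeros.

**Lemma 4.** Let $f\in L^2(\gamma^\Lambda)$ and $0<\rho<1$. Put $u=\mathbb T_\rho f$ and $w=\mathbb T_\rho f^2-u^2$. Then $f$ is affine in the coordinates if either

$$\mathbb T_\rho e^{i\lambda f}=c\,e^{i\lambda u}\quad\text{for some real }\lambda\ne0\text{ and constant }c\ne0,\tag{4.4}$$

or

$$\mathbb T_\rho e^{i\lambda f}=e^{i\lambda u-\lambda^2w/2}\quad\text{for all integers }\lambda.\tag{4.5}$$

*Proof of Theorem 2.* The vector $x_v=(y_v-\mu_n^0)/\sqrt{\tau^2+v}$ is standard normal. Put

$$g_n(x)=t_n\big(\mu_n^0+\sqrt{\tau^2+2}\,x\big)-Et_n^*,\qquad r_v^2=\frac{\tau^2+v}{\tau^2+2}.$$

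By (2.2) and (4.2), $\sup_n\|g_n\|_2<\infty$. We have

$$s_v(y_v)-Et_n^*=T_{r_v}g_n(x_v),\qquad q_v=\frac{|\nabla T_{r_v}g_n|^2(x_v)}{\tau^2+v}.\tag{4.6}$$

Write $f_n=T_{r_1}g_n$ and $\rho=r_0/r_1$. The characteristic function and variance of $L_\mu$ are then the following functions of $x_0$:

$$\phi_\mu(\lambda)=e^{-i\lambda T_\rho f_n}\,T_\rho e^{i\lambda f_n},\qquad{\rm sd}^2_\mu=T_\rho f_n^2-(T_\rho f_n)^2 .\tag{4.7}$$

*(c) implies (d).* For $v\in\mathcal J$, (2.1) bounds $q_v$ by eight times the conditional expectation of $(T_{r_{15/8}}g_n)^2(x_{15/8})$ given $y_v$. Hypercontractivity therefore bounds $q_v$ in $L^{1+\epsilon}$ for some $\epsilon>0$, uniformly in $n$ and $v$. Since $\hat D_n\le D(0)$, the variables $\hat D_n$ are uniformly integrable, and (c) gives $ED(\hat\pi_n)\to0$. Apply (3.1) given $\mu$ and average, using Hölder's inequality and $ER^2\le\|g_n\|_2^2$.

*(d) implies (a) and (b).* This follows from $d\le W$ and $|{\rm sd}_\mu-\hat V_n^{1/2}|\le W\{L_\mu,\mathcal N(0,\hat V_n)\}$.

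*(a) or (b) implies (c).* The sequence $(f_n)$ lies in $\mathcal S$, so it equals $\iota f$ for some $f$. We first show that $f$ is affine.

Assume (a). The characteristic function of $\hat L_n$ at $\lambda$ is a function of $x_1$ that approximates $\phi_\mu(\lambda)$ in mean square. By (2.2), ${\rm var}\,\phi_\mu(\lambda)\to0$. Since $|\phi_\mu(\lambda)-1|\le\lambda^2{\rm sd}_\mu^2/2$, the constant $c=\lim_{\mathcal U}E\phi_\mu(\lambda)$ is nonzero for small $\lambda$. Lemma 3 and (4.7) now give (4.4).

Assume (b) instead. Then $\phi_\mu(\lambda)-\exp(-\lambda^2{\rm sd}_\mu^2/2)\to0$ in mean square. In the formula for ${\rm sd}_\mu^2$ in (4.7), replace both squares by the Lipschitz function $a\mapsto\min(a^2,K)$. The $L^1$ error tends to zero as $K\to\infty$, uniformly in $n$, because $f_n$ is bounded in $L^r$ for some $r>2$. The map $(a,b)\mapsto\exp(i\lambda a-\lambda^2b_+/2)$ is bounded and Lipschitz. Applying Lemma 3 and letting $K\to\infty$ gives (4.5).

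In either case $f$ is affine by Lemma 4. Hence every chaos component of $(f_n)$ is primitive, and so is every component $g_{n,k}=I_k(a_{n,k})$ of $(g_n)$.

For $k\le l$, the product formula writes $\nabla g_{n,k}\cdot\nabla g_{n,l}$ as a fixed linear combination of multiple integrals of the contractions $a_{n,k}\otimes_ra_{n,l}$, $1\le r\le k$. When $r<l$, the norm of the contraction is at most $|a_{n,k}|$ times an operator norm of $a_{n,l}$, so it vanishes along $\mathcal U$. The remaining case $r=k=l$ contributes a constant.

The components of degree above $K$ contribute at most $\sup_{k>K}kr_v^{2k}\|g_n\|_2^2$ to $E|\nabla T_{r_v}g_n|^2$. This tends to zero as $K\to\infty$, uniformly in $n$ and $v\in\mathcal J$. It follows from (4.6) that

$$\lim_{\mathcal U}\int_{\mathcal J}E|q_v-Eq_v|\,dv=0 .$$

The curve

$$Eq_v=\sum_{k\ge1}k\,\|g_{n,k}\|_2^2\,\frac{(\tau^2+v)^{k-1}}{(\tau^2+2)^k}$$

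is a uniform limit on $\mathcal J$ of members of $\mathcal P$. Therefore $\lim_{\mathcal U}E\hat D_n=0$. Since $\mathcal U$ was arbitrary, $E\hat D_n\to0$. □

## 5. STANDARD ERRORS IN FIXED DIMENSION

One might hope to give up on the whole distribution and still estimate its standard deviation. In fixed dimension this concession gains nothing. The reason is the following result, which is not restricted to bagged estimators.

**Theorem 3.** Let $F:\mathbb R^p\to\mathbb R$ be measurable, and suppose that ${\rm var}\,F(\mu+Z)$ has the same finite value $c$ for every $\mu\in\mathbb R^p$. Then $F$ agrees almost everywhere with an affine function.

The conclusion is delicate. The complex statistic $e^{iy_1}$ has constant variance, and the variance of $\cos(\omega y_1)$ is within $e^{-\omega^2}+e^{-2\omega^2}/2$ of a constant.

**Corollary 1.** In the setting of Theorem 2, let $p_n=p$ be fixed. Then (a)–(d) are also equivalent to each of the following.

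(e) Some estimators satisfy $\hat\sigma_n(y)-{\rm sd}_\mu\to0$ in probability.

(f) There are affine functions $\ell_n$ with $E\{s_n(y)-\ell_n(y)\}^2\to0$.

(g) Efron's formula is consistent: $\widetilde{\rm sd}_n-{\rm sd}_\mu\to0$ in probability.

So in fixed dimension Efron's formula is consistent whenever any standard error is. The Count example shows that this fails in growing dimension, where extrapolation is needed.

Smoothing is injective, so $s$ is affine only if $t$ is affine almost everywhere. In the Polynomial example, then, a fitted value that is not affine in the data has a bagged version whose standard error no method estimates with vanishing error.

*Proof of Corollary 1.* Clearly (d) and (g) each imply (e), and (f) implies (b). Assume (e).

Every subsequence has a further subsequence along which $g_n$ converges weakly. Each chaos is finite dimensional, so $f_n$ and $\nabla f_n$ converge strongly in $L^2$, to $f$ and $\nabla f$ say. Thus ${\rm sd}^2_\mu$ converges in $L^1$ to $w=T_\rho f^2-(T_\rho f)^2$.

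Apply (2.2) to the bounded variables $\exp(-{\rm sd}_\mu)$ and $\exp(-|\hat\sigma_n|)$. This shows that $w$ is constant almost everywhere, and hence everywhere by continuity. Theorem 3 makes $F(y)=f(y/\sqrt{\tau^2+1})$ affine. Along the subsequence, (f) holds, and both $\widetilde{\rm sd}_n$ and ${\rm sd}_\mu$ converge to $|\nabla F|$. The subsequence was arbitrary, so (f) and (g) follow. □

*Proof of Theorem 3.* Rescale so that $c\le1$. Let $\varphi$ be the standard normal density, extended to $\mathbb C^p$, and write $Pg(z)=\int g(\xi)\varphi(\xi-z)\,d\xi$. The functions $u=PF$ and $P(F^2)$ are entire. By analytic continuation, for every constant $a$,

$$P\{(F-a)^2\}=(u-a)^2+c\qquad\text{on }\mathbb C^p .\tag{5.1}$$

By (2.1), $|\nabla u|\le1$ on $\mathbb R^p$. For $h\in\mathbb R^p$ define

$$M(h)=1+\sup_{x\in\mathbb R^p}|u(x+ih)-u(x)|,\qquad N(h)=EM(h+Z).$$

Constants in this proof may depend on $p$.

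*Step 1: $F$ is entire.* Take $a=u(x)$ in (5.1). Since $|\varphi(\xi-x-ih)|=e^{|h|^2/2}\varphi(\xi-x)$, we obtain

$$M(h)\le3e^{|h|^2/4}.\tag{5.2}$$

Hence $z\mapsto Eu(z+iZ)$ is entire. Its image under $P$ is $Eu(z+Z'+iZ)$, with $Z'$ an independent copy of $Z$. This equals $u(z)$ by the mean value property. By completeness of the normal family we may therefore take $F(z)=Eu(z+iZ)$. In particular

$$|F(x+ih)-u(x)|\le N(h).\tag{5.3}$$

*Step 2: $F$ has exponential type.* Take $a=u(x)$ in (5.1) again, and shift the contour of integration by $ih'$. This is allowed because $F$ grows at most linearly on tubes $\{|{\rm Im}\,z|\le r\}$. By (5.3) and $|\nabla u|\le1$,

$$|u(x+ih)-u(x)|^2\le c+e^{|h-h'|^2/2}\,E\{N(h')+|Z|\}^2 .$$

Since $N\ge1$, it follows that

$$M(h)\le Ce^{|h-h'|^2/4}N(h')\qquad\text{for all }h,h'.\tag{5.4}$$

Suppose that $M(h)\le A\exp\{|h|^2/(2k)\}$ for some integer $k\ge2$. A Gaussian integral gives

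$$N(h')\le2^{p/2}A\exp\{|h'|^2/(2(k-1))\}.$$

Choosing $h'=h(k-1)/(k+1)$ in (5.4) improves the supposed bound to $M(h)\le CA\exp\{|h|^2/(2(k+1))\}$. Starting from (5.2), induction gives

$$M(h)\le C^k\exp\{|h|^2/(2k)\}\qquad\text{for all }k\ge2.$$

Take $k=2+\lceil|h|\rceil$. Then $M(h)$, and hence $N(h)$, is at most $Ce^{C|h|}$. By (5.3) and Cauchy's estimates,

$$m(r)\equiv\sup\{|\nabla F(x+ih)|:x\in\mathbb R^p,\ |h|\le r\}\le Ce^{Cr}.$$

*Step 3: the type is zero.* We may assume $F$ is not constant. The three-lines theorem, applied along complex lines $\zeta\mapsto x+\zeta e$ with $e$ real, shows that $\log m$ is convex. It is also nondecreasing, so its slope increases to a finite limit $\omega\ge0$. If $\omega=0$, then $\nabla F$ is bounded on $\mathbb C^p$, and Liouville's theorem finishes the proof.

Suppose $\omega>0$. Then $m(j)\to\infty$, and $m(j+b)/m(j)\to e^{\omega b}$ for every real $b$. Choose $z_j=x_j+ih_j$ with $|h_j|\le j$ and $|\nabla F(z_j)|/m(j)\to1$. Necessarily $|h_j|\to\infty$, and along a subsequence $h_j/|h_j|$ converges to a unit vector $e$. The functions

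$$F_j(z)=\{F(z_j+z)-F(z_j)\}/m(j)$$

satisfy $F_j(0)=0$ and $|\nabla F_j(x+ih)|\le e^{\omega|h|}$. A further subsequence converges locally uniformly to an entire function $F_\infty$.

Since $|h_j+h|\le j+e\cdot h+o(1)$, the limit satisfies

$$|\nabla F_\infty(x+ih)|\le e^{\omega\,e\cdot h},\qquad|\nabla F_\infty(0)|=1 .$$

So $e^{i\omega\,e\cdot z}\nabla F_\infty(z)$ is bounded and entire, and hence a nonzero constant. This forces $F_\infty(z)=Ae^{-i\omega\,e\cdot z}+B$ with $A\ne0$. Therefore

$$EF_\infty(Z)^2-\{EF_\infty(Z)\}^2=A^2\big(e^{-2\omega^2}-e^{-\omega^2}\big)\ne0 .$$

On the other hand, (5.1) at $z_j$ gives $EF_j(Z)^2-\{EF_j(Z)\}^2=c/m(j)^2\to0$. Since $|F_j(x)|\le|x|$ for real $x$, dominated convergence gives a contradiction. □

## 6. REMARKS, DETAILS, AND PROOFS

**A. Proof of Lemma 2.** Put $h=f-g$ and $A=\|f\|+\|g\|$, so that $\|h\|\le A$. By monotonicity, $f(13/8)+g(13/8)\le8A$. The coefficients are nonnegative, so $|h|\le8A$ on the complex disk $|z-u|\le13/8-u$.

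On the segment $\mathcal J_0=[3/2,\,25/16]$, Cauchy's estimate gives $|h'|\le128A$. Together with the $L^1$ bound this implies $\sup_{\mathcal J_0}|h|\le C(A\|h\|)^{1/2}$.

Rescale the disk to the unit disk. Then $\mathcal J_0$ becomes a subinterval of $[0,25/26]$ of length at least $1/26$. Its harmonic measure in the slit disk, seen from the center, is therefore at least some absolute $\alpha>0$. The two-constants theorem (Ransford 1995, sec. 4.3) gives $|h(u)|\le CA(\|h\|/A)^{\alpha/2}$. Take $\beta=\alpha/2$. □

**B. Proof of Lemma 3.** By hypercontractivity, multiplication is continuous from $\mathcal H_r\times\mathcal H_l$ to $\mathcal H$. The identity

$$E\{I_k(a)I_r(b)I_{k-r}(c)\}=k!\,\langle a,b\otimes c\rangle$$

shows that $\mathcal R_k$ consists exactly of the elements of $\mathcal H_k$ orthogonal to all products $XY$ with $X\in\mathcal H_r$, $Y\in\mathcal H_{k-r}$, and $0<r<k$.

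We use the multivariate fourth moment theorem (Nualart and Peccati 2005; Peccati and Tudor 2005). It says that a finite vector of multiple integrals $I_k(a_n)$ of fixed orders converges to a normal vector if its covariance matrix converges and each $a_n\otimes_ra_n$, $0<r<k$, tends to zero. All moments converge too, by hypercontractivity. The statement holds along $\mathcal U$, since a subsequence can be chosen to realize any finite set of $\mathcal U$-limits.

Primitive elements satisfy the contraction condition. Apply the theorem to finitely many of the variables $G_j(x)$ and $G_j(\rho x+\sqrt{1-\rho^2}Z)$. The limit consists of independent standard normal pairs with correlations $\rho^{k_j}$. Thus for polynomials $Q,Q'$ and $0\le\rho\le1$,

$$\langle Q(G),T_\rho Q'(G)\rangle=\langle Q,\mathbb T_\rho Q'\rangle .\tag{6.1}$$

Taking $\rho=1$ shows that $\iota$ extends to an isometry. Expanding $\|T_\rho\iota Q-\iota\mathbb T_\rho Q\|^2$ by (6.1) gives zero, which proves $T_\rho\iota=\iota\mathbb T_\rho$.

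The Hermite polynomial with multi-index $\alpha$ is therefore sent to an eigenvector of $T_{1/2}$ with eigenvalue $2^{-k}$, where $k=\sum\alpha_jk_j$ is its weight. These eigenvalues are isolated, so the image lies in $\mathcal H_k$. Hence the range of $\iota$ is a closed subspace of $\mathcal S$, stable under projection onto each $\mathcal H_k$.

The range contains the constants. Suppose it contains $\mathcal H_l$ for all $l<k$. Each element of $\mathcal H_l$ is then a limit of images of combinations of Hermite polynomials of weight $l$. By continuity of multiplication, the range contains all the products $XY$ above, and so their projections onto $\mathcal H_k$. These projections and $\mathcal R_k$ span a dense subspace of $\mathcal H_k$. By induction, $\iota$ is onto $\mathcal S$.

Finally, let $\psi$ be Lipschitz, let $Q$ be a finite vector of polynomials, and let $Q'$ be a polynomial. Convergence in law with bounded moments gives $\|\psi(Q(G))-Q'(G)\|=\|\psi(Q)-Q'\|$. Letting $Q'\to\psi(Q)$ in $L^2$ proves $\iota\psi(Q)=\psi(\iota Q)$. Density of the polynomials extends this to all square-integrable arguments. □

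**C. Proof of Lemma 4.** Fix a finite set $K\subset\Lambda$, and fix almost any value of the remaining coordinates. As functions of the coordinates in $K$, each of $u$, $\mathbb T_\rho f^2$, and $\mathbb T_\rho e^{i\lambda f}$ is a Gaussian smoothing of an integrable function. Each therefore extends to an entire function on $\mathbb C^K$, and the assumed identities extend with them. Since $|e^{i\lambda f}|=1$,

$$|\mathbb T_\rho e^{i\lambda f}(x+ih)|\le e^{C|h|^2},$$

where $C$ does not depend on $\lambda$.

Under (4.5), this says $-\lambda\,{\rm Im}\,u-\lambda^2\,{\rm Re}\,w/2\le C|h|^2$ for all integers $\lambda$. Hence ${\rm Re}\,w\ge0$ on $\mathbb C^K$, and $w$ is constant there by Liouville's theorem. Under (4.4), complex conjugation at real points supplies the corresponding identity for $-\lambda$. In both cases, using two opposite values of $\lambda$,

$$|{\rm Im}\,u(x+ih)|\le C'(1+|h|^2).$$

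A harmonic function of quadratic growth is a polynomial of degree at most two, so $u$ is such a polynomial, with real coefficients. Its quadratic part $z'Az$ has imaginary part $2x'Ah$, which is bounded in $x$ only if $A=0$. So $u$ is affine in the coordinates in $K$.

Taking $K$ to be the support of a multi-index shows that every Hermite coefficient of $u$ of total degree at least two vanishes. The same holds for $f$, because $\mathbb T_\rho$ is diagonal in the Hermite basis with nonzero eigenvalues. □

**D. Smoothing is essential.** Theorem 2 and Corollary 1 are false for unsmoothed estimators. With $p=1$, the statistic $\cos(ny)$ converges in law to the arcsine distribution, uniformly in $\mu$. Its distribution and its standard error are trivially estimable, yet it is neither normal nor linear. Bagging removes such rapidly oscillating components, and this is what places $(f_n)$ in $\mathcal S$.

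**E. What is not proved.** The constants in Theorem 1 are absolute, but the exponent $\kappa$ obtained here is small. Inequality (3.2) establishes that the check is valid; it is not yet a useful numerical threshold. Monte Carlo error, unknown error variance, and nonparametric resampling are not treated.

Errors are measured on the scale of the bootstrap spread of $t^*$. The results say little if bagging reduces the variance by an unbounded factor. Intervals such as (4.3) refer to $E_\mu s$, with no correction for selection bias.

Theorem 1 holds at every $\mu$, but its converse is proved only on average over the prior (4.1). Finally, Corollary 1 needs fixed dimension, because the constants in Step 2 of the proof of Theorem 3 grow with $p$. Whether (e) alone forces normality in growing dimension remains open.
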